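# Constant Metric Distortion in One Pass under Unbiased Favorites

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ agents and $m$ items lie in an unknown metric space, and that agent $i$ must receive $b_i$ items, where $\sum_i b_i=m$. A mechanism sees only the agents' rankings and aims to minimize the total distance. In the worst case, every mechanism has distortion $\Omega(\log n)$, and the best published upper bound for one-to-one matching is polynomial. We study agents drawn independently from unknown, agent-specific distributions with *unbiased favorites*: each set of $b_i$ items is equally likely to top agent $i$'s ranking. Under this assumption, we give a randomized ordinal mechanism whose expected cost is within an absolute constant of the expected optimum, in every metric space and for every quota vector. The mechanism serves the agents irrevocably in one pass, in any fixed order that puts the agents of quota one first. It never observes a distance. The guarantee is information-theoretic: we claim neither polynomial running time nor truthfulness.

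## 1 Introduction

In metric matching, an agent's cost for an item is her distance from it, as when students are assigned to schools or drivers to parking spaces. An *ordinal* mechanism must find a cheap assignment using only each agent's ranking of the items. Its *distortion* is the factor by which its cost exceeds the optimum.

Worst-case instances rule out constant distortion. Anari, Charikar and Ramakrishnan [2] prove a lower bound of $\Omega(\log n)$ for one-to-one matching, even for randomized mechanisms that see all rankings in advance. The best published upper bound is $O(n^{\log_4 3})$ [7].

For welfare maximization, Caragiannis, Gkatzelis and Homrighausen [6] avoid similar impossibilities through a stochastic assumption, *unbiased favorites* (UF). Their prior-independent mechanism gives every agent each of her favorite items with probability at least $1-1/e$, and may ignore the remaining items. With costs, the remaining items are the difficulty. In a one-to-one market, about a $1/e$ fraction of the items are nobody's favorite, and all of them must go to suitable agents.

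UF has a natural meaning in a metric space. Place the items arbitrarily, and let each agent choose a uniformly random item and then any location to which that item is nearest. For schools, it says that first-choice demand is proportional to capacity in expectation. Below the first choice, rankings can be as structured as the geometry makes them. This raises the following question:

> *Do unbiased favorites allow a mechanism that knows neither the distances nor the distributions to achieve constant metric distortion?*

### 1.1 Our Results

**Constant distortion in one pass (Section 3).** For independent UF agents, the answer is yes in every metric space. Our *Scout and Route* mechanism also makes each assignment before seeing the next ranking. Most of the work concerns agents of quota one, since UF forces the others to be far from their favorites on average. In one-to-one instances, any fixed arrival order is allowed.

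The mechanism serves an initial group greedily. It then uses their rankings to give every item, including the unwanted ones, an approximate ranking of the other items. With these rankings, it routes each later agent from her favorite to a uniformly random free item.

**Transport costs nearly add up (Section 4).** The routing must be cheap in all metrics compatible with the rankings. It is not enough to settle imbalances one scale at a time, as this loses an unbounded factor already in the plane [1]. Our main technical result concerns metrics that approximately share the same rankings. For demands with independent symmetric coordinates, the expected transport cost in their sum is at most a constant times the sum of their expected transport costs, plus a term linear in the ranking errors. The minimax theorem then supplies the routing rule.

### 1.2 Related Work

Caragiannis et al. [5] initiated the study of metric distortion for matching. Distortion $3$ is possible on the line [12], or when the item locations are known [3]. Average-case guarantees were obtained for matching with values in [6, 9, 14], and for metric voting in [8]. We are not aware of an earlier constant bound for stochastic ordinal matching in general metrics.

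Gupta et al. [15] introduced stochastic online metric matching and the Fair-Bias algorithm, which keeps the free items uniformly random. Constant competitive ratios for general metrics were recently proved in [10, 11, 20], and Li et al. [18] treat smoothed Euclidean distributions. The general-metric results cover arbitrary i.i.d. requests but use distances. Ours needs UF, allows non-identical agents, and uses no distances. We adopt the invariant of Fair-Bias and rely on the bound of Fan and Kang [11].

Section 4 extends the chain argument of Frink [13] and is inspired by the $K$-divisibility theorem of Brudnyi and Krugljak [4]. Our tour analysis uses the packing idea behind the analysis of the nearest-neighbor heuristic [19]. That a greedy prefix is cheap was shown for random orders in [2].

## 2 Preliminaries

The items $X=[m]$ occupy fixed points of a metric space with distance $d$. Zero distances are allowed throughout. A matching gives each agent $i$ exactly $b_i\ge1$ items, where $\sum_i b_i=m$.

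Independently of the others, agent $i$ draws from $F_i$ a location and a ranking of $X$ by nondecreasing distance. Her top $b_i$ items are her *favorites*, and $F_i$ is *UF* if they form a uniformly random $b_i$-subset. A mechanism receives only the quotas and rankings. Its distortion is the supremum of $\mathbb E[\mathrm{cost}]/\mathbb E[\mathrm{OPT}]$ over metric spaces, quotas and UF profiles with $\mathbb E[\mathrm{OPT}]<\infty$.

Let $\delta_i$ be the total distance from $i$ to her favorites, and let $\Delta=\mathbb E\sum_i\delta_i\le\mathbb E[\mathrm{OPT}]$. Let $\bar d$ be the mean distance between two independent uniform items. We write $\lesssim$ for inequality up to a constant factor.

**Flows.** A *flow* for a zero-sum vector $\nu\in\mathbb R^X$ is a nonnegative matrix $\pi$ with net outflow $\nu$. Its cost in a metric $c$ is $c(\pi)=\sum\pi_{xy}c(x,y)$. The least cost is $\|\nu\|_c$. By duality, it equals the maximum of $\langle\nu,f\rangle$ over $1$-Lipschitz $f$.

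Let $U_S$ be the uniform distribution on $S$, and let $U=U_X$. By decomposing a flow for $U-U_S$ into paths and shortcutting them, we obtain a coupling of $U$ and $U_S$ that costs no more in any metric. This requires no distances.

For independent uniform items $x_i$, define
$$T_k=\mathbb E\Big\|\sum_{i=1}^k(\mathbf 1_{x_i}-U)\Big\|_d,\qquad T=T_m .$$
The sequence $T_k$ is nondecreasing and subadditive. Sampling without replacement can only decrease the expected norm of such a sum ([16]; see also [15, Lemma 4.3]).

We use one recent result. If $Z_k$ is a uniform $k$-subset of $X$, then
$$\sum_{k=1}^m\mathbb E\|U-U_{Z_k}\|_d\le700\,T. \tag{1}$$
The left side is the expected cost of Fair-Bias on uniform requests [15, Lemma 2.2], and this algorithm is $700$-competitive in every metric [11, Theorem 1.2].

**Item rankings.** Suppose each $x\in X$ has a linear order $\preceq_x$ on $X$ that starts with $x$. A metric $c$ and an error function $\eta:X\to\mathbb R_{\ge0}$ form an *admissible* pair if
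$$y\preceq_x z\quad\Longrightarrow\quad c(x,y)\le c(x,z)+\eta(x).$$

## 3 Constant Distortion in One Pass

**Theorem 1.** *There is a randomized, prior-independent ordinal mechanism with distortion $O(1)$ for independent UF agents, over all metric spaces and quota vectors. It serves the agents irrevocably, one at a time, in any fixed order in which those of quota one come first.*

The proof relies on the next theorem, which we prove in Section 4.

**Theorem 2.** *Fix item rankings and a root $o\in X$. Let $\xi$ be a finitely supported random zero-sum vector whose coordinates outside $o$ are independent and symmetric. For finitely many admissible pairs $(c_k,\eta_k)$, with sums $c$ and $\eta$,*
$$\mathbb E\|\xi\|_c\lesssim\sum_k\mathbb E\|\xi\|_{c_k}+\sum_x\eta(x)\,\mathbb E|\xi_x| .$$

We assume $m\ge2$, and write $x_i$ for the favorite of an agent $i$ of quota one.

### 3.1 Lower Bounds on the Optimal Cost

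Let $N(s)+1$ be the largest number of items at pairwise distances greater than $s$.

**Lemma 3.**

(a) *If $b_i\ge2$, then $b_i\bar d\le2\,\mathbb E\delta_i$.*

(b) *If more than $m/2$ agents have quota one, then $T\le8\,\mathbb E[\mathrm{OPT}]$.*

(c) *$\sum_{k\le m}T_k/k\lesssim T$.*

(d) *$\sqrt m\,\bar d\lesssim T$ and $\int_0^\infty N(s)\,ds\lesssim T$.*

*Proof.* (a) The distances between pairs of $i$'s favorites sum to at most $(b_i-1)\delta_i$. By UF, this sum has expectation at least $\binom{b_i}2\bar d$.

(b) Let $f$ be $1$-Lipschitz with mean zero. Comparing favorites with optimal bundles shows that the sum of $f$ over all agents' favorites is at most $2\,\mathrm{OPT}$. Also, $|f(x)|$ is at most the mean distance from $x$ to an item. If $n_1$ agents have quota one, we get
$$T_{n_1}\le2\,\mathbb E[\mathrm{OPT}]+\sum_{b_i\ge2}b_i\bar d\le4\,\mathbb E[\mathrm{OPT}].$$
Finally, $T\le2T_{n_1}$.

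(c) Put $R_k=k\,\mathbb E\|U-U_{Z_k}\|_d\le T$. Couple $k\le m/2$ samples with and without replacement, one draw at a time. After $t$ draws, the next optimal coupling has expected cost $R_t/(m-t)$. Hence $T_k\le R_k+2kT/m$. This inequality is trivial for $k>m/2$. Now apply (1).

(d) Write $\mathrm B(x,s)$ for an open ball of items. For $1\le k\le m/2$, let $r(x,k)$ be the largest $s$ with $|\mathrm B(x,s)|\le k$. We first show that
$$\sum_x r(x,k)\lesssim\sqrt k\,T. \tag{2}$$
Ignore items with $r(x,k)=0$. Choose $s_x\in(0,r(x,k)]$ to maximize $s/\sqrt{|\mathrm B(x,s)|}$, and put $\beta_x=|\mathrm B(x,s_x)|$. The function $(s_x/4-d(x,\cdot))^+$ vanishes on at least half the items. By maximality, it is at least $s_x/8$ on at least $\beta_x/64$ items. Its centered sum over $m$ uniform samples has variance $\Theta(s_x^2\beta_x)$ and fourth moment $O(s_x^4\beta_x^2)$. The mean absolute value of that sum is therefore $\gtrsim s_x\sqrt{\beta_x}$.

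Select such functions with disjoint supports greedily, by decreasing $s_x$. Every signed sum of them is $2$-Lipschitz, so $\sum_{x\text{ selected}}s_x\sqrt{\beta_x}\lesssim T$. Each item $y$ under consideration lies in $\mathrm B(x,s_x)$ for a selected $x$. Then
$$r(y,k)\le2r(x,k)\le2\sqrt k\,s_x/\sqrt{\beta_x}.$$
Summing proves (2).

For $k=\lfloor m/2\rfloor$, any two closed balls of radii $r(x,k)$ and $r(y,k)$ about $x$ and $y$ intersect. Thus (2) gives $\sqrt m\,\bar d\lesssim T$.

Next, take items at pairwise distances greater than $s$. All but at most one of them satisfy $|\mathrm B(y,s/2)|\le m/2$. For such a $y$, let $a_j$ be the least radius of a closed ball about $y$ with at least $2^j$ items, or infinity if there is none. Take the first $j\ge0$ with $a_{j+1}-a_j\ge s_j:=s/(4(j+1)^2)$. Then $a_j+s_j<s/2$.

Each of the at least $2^j$ items $x$ within $a_j$ of $y$ has $r(x,k_j)\ge s_j$, where $k_j=\min\{2^{j+1},\lfloor m/2\rfloor\}$. These sets of items are disjoint for different $y$. So
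$$N(s)\le\sum_j2^{-j}\,|\{x:r(x,k_j)\ge s_j\}|.$$
By (2), the integral is $\lesssim\sum_j(j+1)^22^{-j/2}T\lesssim T$. ∎

### 3.2 Rankings for the Items

Let $m\ge72$, and take a group of $n_0=\lfloor m/8\rfloor$ agents of quota one. Their *tour* is defined as follows. The first agent is the *scout*, and the others are asleep. The scout visits her most preferred unvisited item $x$ and becomes its *proxy*. All sleeping agents with favorite $x$ wake up. If there are any, the first of them becomes the scout. This repeats until every item is visited.

Let $\preceq_x$ be the ranking of the proxy of $x$, with $x$ moved to the front. Let $\eta(x)$ be twice the distance from $x$ to its proxy. The triangle inequality shows that $(d,\eta)$ is admissible.

**Lemma 4.** $\mathbb E\sum_x\eta(x)\lesssim T+\Delta$.

*Proof.* Reveal an agent's draw only when she wakes. Given the history, the sleepers' favorites are independent and uniform over the unvisited items. So the number $n_a$ of sleepers when $a$ items remain has distribution $\mathrm{Bin}(n_0-1,a/m)$. At that moment, the conditional expected number of further visits by the current scout is at most
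$$\sum_{j<a}(1-j/a)^{n_a}\le1+\frac a{n_a+1}.$$
Let $Y$ be the maximum of the right side over $a$. Since $n_0-2\ge m/12$, a Chernoff bound gives $\Pr[n_a\le a/24]\le e^{-a/96}$. Hence $\mathbb EY=O(1)$, even if one sleeper is removed.

Until agent $i$ wakes, the tour agrees with the tour without her, which is independent of her draw. For the first scout, the law of $(n_a)$ does not depend on her draw. In both cases, the product of $\delta_i$ and her number of visits has expectation $O(\mathbb E\delta_i)$.

Fix $s>0$, and call a visit by $i$ to $x$ *long* if $d(i,x)>\delta_i+s$. Whether the next visit is long is determined by the history. Before a long visit by $i$, all items within $s$ of $x_i$ have been visited. Therefore the favorites of the scouts with long visits, together with the item of the last long visit, are pairwise more than $s$ apart.

There are thus at most $N(s)$ such scouts. Applying the conditional bound at each one's first long visit, the expected number of long visits is at most $N(s)\,\mathbb EY$. Integrate over $s$ and use Lemma 3(d). ∎

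### 3.3 Routing without Distances

**Lemma 5.** *Fix item rankings, a set $S$ with $|S|\ge m/2$, and $k\le|S|$. Let $\nu=\sum_{i=1}^k(\mathbf 1_{y_i}-U_S)$, where the $y_i$ are drawn uniformly from $S$, either with or without replacement. There is a rule that maps $\nu$ to a flow $\pi$ for $\nu$ such that, for every admissible $(d,\eta)$,*
$$\mathbb E\,d(\pi)\lesssim T_k+\sqrt k\,\bar d+k\|U-U_S\|_d+\frac km\sum_x\eta(x).$$
*The rule does not depend on $(d,\eta)$.*

*Proof.* Let $\xi=\sum_{i=1}^k\chi_i(\mathbf 1_{z_i}-\mathbf 1_o)$, where $o,z_1,\dots,z_k$ are independent draws from $U_S$ and the $\chi_i$ are independent uniform signs. Symmetrization gives $\mathbb E\|\nu\|_c\le2\,\mathbb E\|\xi\|_c$ for every metric $c$. Also, $\mathbb E|\xi_x|\le4k/m$. Define
$$\Gamma(c,\eta)=\mathbb E\|\xi\|_c+\frac km\sum_x\eta(x).$$

Take finitely many admissible pairs $(c_j,\eta_j)$ and weights $w_j\ge0$. Theorem 2 applies conditionally on $o,z_1,\dots,z_k$. It shows that optimal routing in $\sum_jw_jc_j$ has expected cost at most $C\sum_jw_j\Gamma(c_j,\eta_j)$, for an absolute constant $C$.

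The rules whose flows have entries at most $k$ form a compact convex set, on which expected cost is linear. By the minimax theorem, a single rule has expected cost at most $C\,\Gamma(c_j,\eta_j)$ in every $c_j$. By compactness, a single rule works for all admissible pairs.

Finally, coupling each draw from $U_S$ with a draw from $U$ and undoing the symmetrization gives
$$\mathbb E\|\xi\|_d\le2k\|U-U_S\|_d+2T_k+\sqrt k\,\bar d.\qquad∎$$

### 3.4 The Scout and Route Mechanism

Below, to *route* a vector means to apply the rule of Lemma 5.

> **Algorithm 1: Scout and Route**
>
> If $m<72$, or if at most $m/2$ agents have quota one, use a uniformly random matching. Otherwise:
>
> 1. Give each of the first $2n_0$ agents $i$ her most preferred free item $M_i$. Let $J_1$ and $J_2$ be the two halves of this group, and let $S_0$ be the set of items still free.
> 2. Run the tours of $J_1$ and $J_2$. Route $\sum_{i\in J_1}(\mathbf 1_{x_i}-U)$ using the item rankings from $J_2$, and vice versa. Add these two flows and one unit from each $M_i$ to $x_i$. Divide by $|S_0|$ to obtain a flow $\pi_0$ for $U-U_{S_0}$.
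> 3. For each further agent $i$ of quota one, let $S$ be the free set and let $k=|S|$. Route $k(U_S-U_{S_0})$ using the item rankings from $J_1$. Reverse this flow, divide it by $k$, and add $\pi_0$. Shortcut the result to a coupling of $U$ and $U_S$. Give $i$ an item drawn from this coupling, conditionally on its first coordinate being $x_i$.
> 4. Give each remaining agent $i$ a uniformly random set of $b_i$ free items.

*Proof of Theorem 1.* A uniformly random bundle costs agent $i$ at most $\mathbb E\delta_i+b_i\bar d$ in expectation. Parts (a), (b) and (d) of Lemma 3 therefore cover the initial cases. Otherwise, it suffices to bound the expected cost by $O(T+\Delta)$.

For step 1, let $G=\mathbb E\sum_{i\le2n_0}d(x_i,M_i)$. Suppose $t\le m/4$ agents have been served, and let $f$ be the distance to the free set. Since $f$ vanishes on free items,
$$(m-t)\langle U,f\rangle=\sum_{i\le t}\langle\mathbf 1_{M_i}-U,f\rangle .$$
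The right side has expectation at most $T+G$. The next agent has a fresh uniform favorite, and $d(x_i,M_i)\le2\delta_i+f(x_i)$. Hence $G\le2\Delta+(T+G)/3$, so $G\lesssim T+\Delta$.

In step 2, each demand is independent of the rankings used to route it. Lemmas 3–5 give $m\,\mathbb E\,d(\pi_0)\lesssim T+\Delta$.

In step 3, the favorite $x_i$ is uniform given the past, so the assigned item is uniform in $S$. By induction, given the first $2n_0$ draws, $S$ is a uniform $k$-subset of $S_0$. Thus Lemma 5 applies to $S_0$, and $\|U-U_{S_0}\|_d\le d(\pi_0)$. The expected cost of this step is
$$\lesssim\Delta+\sum_{k\le m}\Big(\frac{T_k}k+\frac{\bar d}{\sqrt k}+\mathbb E\,d(\pi_0)+\frac1m\mathbb E\sum_x\eta(x)\Big)\lesssim T+\Delta .$$

In step 4, agent $i$ receives each item with probability at most $2b_i/m$, independently of her draw. By Lemma 3(a), her expected cost is $O(\mathbb E\delta_i)$. ∎

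## 4 Bounding the Transport Cost in a Sum of Metrics

This section proves Theorem 2. We cut a $c$-Lipschitz function into pieces and share each piece among the metrics $c_k$ that can support it. Independence lets us use a piece only at the points where $c_k$ behaves well. The pieces given to $c_k$ then add up to a nearly $c_k$-Lipschitz function.

We choose a large constant $L$, then a large constant $P$, and set $\varepsilon=1/(9PL^2)$. Implicit constants never depend on $P$ or $\varepsilon$. They may depend on $L$ from Lemma 11(b) onward. Write $\bar\eta=\eta/\varepsilon$, and abbreviate a pair of distinct points as $e=xy$.

By continuity, we may add a small multiple of the discrete metric to each $c_k$, making all distances positive. We may also assume that
$$\bar\eta(x)\le c(xy)\quad\text{for all }x\ne y. \tag{3}$$
To arrange this, scan the points by increasing $\eta$. If a previously kept point is within $\bar\eta(x)$ of $x$, move the demand of $x$ there; otherwise keep $x$. This preserves the hypotheses, with the image of $o$ as the root. It does not increase the error term, and it changes each of the other two terms of Theorem 2 by at most $\sum_x\bar\eta(x)\mathbb E|\xi_x|$. We assume that at least two points remain.

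### 4.1 Two Elementary Lemmas

The first lemma is a version of Frink's inequality that tolerates errors.

**Lemma 6.** *There is an absolute constant $K$ with the following property. Let $\Phi$ be positive on pairs, and let $q,u_1,u_2$ be nonnegative on points. Suppose that for all distinct $x,y,z$, with $M=\max\{\Phi(xy),\Phi(yz)\}$,*
$$\Phi(xz)\le2M+q(y)+\sum_{j:\,Ku_j(y)<M}u_j(y).$$
*Then every simple path satisfies $\Phi(x_0x_n)\lesssim\sum_{i=1}^n\big(\Phi(x_{i-1}x_i)+q(x_{i-1})\big)$.*

*Proof.* Give edge $i$ a length $a_i$ equal to its $\Phi$-value plus the $q$-values of its interior endpoints. Let $W=\sum_ia_i$. We use only that $a_i$ bounds the edge's $\Phi$-value, and the hypothesis with $q(x_i)$ replaced by $\min\{a_i,a_{i+1}\}$.

Call $u_j(x_i)$ *loose* if it is positive and less than the distance from $x_i$ to the nearer end of the path. We show by induction on $r\le2$ that $\Phi(x_0x_n)\le C_rW$ when each vertex has at most $r$ loose values and $K$ is large enough.

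*The case $r=0$, with $K\ge192$.* Place the vertices at positions $p_i$, where $p_i-p_{i-1}=a_{i-1}+a_i+a_{i+1}$ and $a_0=a_{n+1}=0$. The hypothesis gives $\Phi(x_{i-1}x_{i+1})\le3(a_i+a_{i+1})$. For interior indices $l<h$, we prove by induction that
$$\Phi(x_{l-1}x_{h+1})\le16V,\qquad V=p_h-p_l.$$
This yields $C_0=48$.

Split at the vertex $x_i$ nearest to the midpoint $p=(p_l+p_h)/2$. Put $\zeta=\min\{p-p_{i-1},\,p_{i+1}-p\}$. Then $a_i,a_{i+1}\le2\zeta$ and $|p-p_i|\le\zeta$. A side with at most two edges has $\Phi$-value at most $3V$. A longer side has value at most $8V-16\zeta$.

If $M\le3V$, the hypothesis gives the bound $3M+V\le16V$. Otherwise $M\le8V-16\zeta$, and each positive $u_j$ in the sum is at most $V/24$. Such a value is not loose, so $p_i$ is within $3u_j+2\zeta$ of $p_l$ or $p_h$. This gives $V/2\le V/8+3\zeta$, so $\zeta\ge V/8$. The error terms therefore total at most $3\zeta$, which proves the claim.

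*The inductive step.* Mark both ends. Scan the vertices that have loose values, by increasing largest loose value $u$. Mark a vertex if it is farther than $u$ from all marked vertices. Within a segment between consecutive marks, each vertex has at most $r-1$ loose values. So the ends of the segment have $\Phi$-value at most $C_{r-1}$ times its length.

Now consider the path of marked vertices, with lengths multiplied by $3C_{r-1}$. A marked vertex's loose values are at most either adjacent segment length. They can be absorbed into the term $\min\{a_i,a_{i+1}\}$ and set to zero. Multiply the other values by $3C_{r-1}$, and divide $K$ by the same factor. The case $r=0$ applies. ∎

The second lemma will be used to add up contributions from different scales.

**Lemma 7.** *Let $w(t)$ be nondecreasing with $w(t)/t$ nonincreasing, and let $h\ge0$. Suppose finitely many positive pairs $(a_e,\ell_e)$ each satisfy $w(t)\lesssim a_e+h+\ell_et$ for all $t$. Consider positive triples $(u_i,t_i,t_i^*)$ with $t_i^*\le t_i$ and $w(t_i)\lesssim u_i\lesssim w(t_i^*)$. Suppose each interval $[a,2a]$ contains $O(1)$ of the $u_i$ and $O(1)$ of the $u_i/t_i$. With $\sigma_i=u_i/t_i^*$, we have*
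$$\sum_i\min\Big\{u_i,\frac{\sigma_ia_e}{\ell_e}\Big\}\lesssim a_e+h\ \text{ for every }e,
\qquad
\sum_i\min\Big\{u_i,\ h\max_e\min\Big\{1,\frac{\sigma_i}{\ell_e},\frac h{a_e}\Big\}\Big\}\lesssim h .$$

*Proof.* First, each $[a,2a]$ contains $O(1)$ of the $\sigma_i$. Among those indices, let $j$ maximize $u_j$. All but $O(1)$ of the others have $w(t_i)<w(t_j^*)$, and hence $t_i<t_j^*$. For them, $a\lesssim u_i/t_i\le2a$, so there are $O(1)$ of them too.

Second, for all $i$ and $e$, either $u_i\lesssim a_e+h$ or $\sigma_i\lesssim\ell_e$. The first sum is therefore bounded by two geometric series.

For the second sum, assume $h>0$ and consider the terms of size at least $2^{-r}h$. If there are any, choose $e$ to minimize $\ell_e$ subject to $a_e\le2^rh$. Each such term has $u_i\ge2^{-r}h$ and $\sigma_i\ge2^{-r}\ell_e$. It also has $u_i\lesssim2^rh$ or $\sigma_i\lesssim\ell_e$. So there are $O(r+1)$ such terms. No term exceeds $h$, and the bound follows. ∎

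### 4.2 A Reference Length

We construct a length $\rho$ against which the metrics $c_k$ grow nearly concavely.

Write $[y,z]=\{x:x\preceq_yz\}$. Each point of $[y,z]$ is within $c_k$-distance $c_k(yz)+\eta_k(y)$ of $y$. Thus
$$c_k(e')\le2c_k(yz)+2\eta_k(y)\quad\text{for }e'\subseteq[y,z]. \tag{4}$$
From $e=yz$, we allow two kinds of moves with *pivot* $y$.

- A *step* goes to any pair in $[y,z]$. Its multiplier is $2+\bar\eta(y)/c(e)$, which lies in $[2,3]$.
- A *jump* goes to $yz^+$, where $z^+$ follows $z$ in $\preceq_y$. Its multiplier is $2\max_{k,e_1,e_2}c_k(e_1)/c_k(e_2)$.

Let $e^*$ consist of $o$ and its last-ranked point. Every pair can reach $e^*$. Define $1/\rho(e)$ as the least product of multipliers over move sequences from $e$ to $e^*$, and set $\rho(xx)=0$. Then
$$\rho(e')\le3\rho(yz)\ \text{ for }e'\subseteq[y,z],\qquad \rho(xz)\le3\max\{\rho(xy),\rho(yz)\}. \tag{5}$$

Put $\lambda_k=c_k/\rho$ and $\lambda=c/\rho$. Define the profiles
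$$\omega_k(x,t)=\max_{y\ne z}c_k(yz)\min\Big\{1,\frac t{\max\{\rho(xy),\rho(xz)\}}\Big\},\qquad\omega=\sum_k\omega_k .$$
They are continuous, bounded and nondecreasing in $t$, and their ratios to $t$ are nonincreasing. We have $c_k(xz)\le\omega_k(x,\rho(xz))$. The triangle inequality and (5) give, respectively,
$$\omega_k(x,t)\le2\max_{z\ne x}c_k(xz)\min\{1,t/\rho(xz)\}, \tag{6}$$
$$\omega_k(y,t)\le\omega_k(x,3t)\le3\omega_k(x,t)\quad\text{if }\rho(xy)\le t. \tag{7}$$

**Lemma 8.** *For distinct $x,y$, there are numbers $\gamma_k\ge\eta_k(x)/\rho(xy)$ with $\sum_k\gamma_k\le7\varepsilon\lambda(xy)$ such that, for all $z\succeq_xy$ and all $t$,*
$$\omega_k(x,t)\lesssim c_k(xz)+\eta_k(x)+t\lambda_k(xz)+t\gamma_k .$$
*In particular, taking $z=y$ and summing over $k$,*
$$\omega(x,t)\lesssim c(e)+t\lambda(e)\quad\text{for every pair }e\ni x. \tag{8}$$

*Proof.* Take an optimal sequence $xy=e_0,\dots,e_h=e^*$. Write $e_i=y_iz_i$, where $y_i$ is the pivot and $y_h=o$. Along it, $\rho$ grows by exactly the multipliers. Set
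$$\gamma_k=\frac{\eta_k(x)}{\rho(e_0)}+\sum_{i=0}^h\frac{\eta_k(y_i)}{\rho(e_i)} .$$
By (3), (4) and the choice of multipliers, every move satisfies $\eta(y_i)/\rho(e_i)\le6\varepsilon(\lambda(e_i)-\lambda(e_{i+1}))$. Telescoping, and using (3) for the two end terms, bounds $\sum_k\gamma_k$. Every move also satisfies
$$\lambda_k(e_{i+1})\le\lambda_k(e_i)+\eta_k(y_i)/\rho(e_i). \tag{9}$$

Both points of $e_i$ are within $\rho$-distance $14\rho(e_i)$ of $x$. This follows from (5) for $i\le1$. For the induction from $i$ to $i+2$, note that the points of $e_{i+2}$ are within $4.5\rho(e_{i+2})$ of $y_i$, and that $\rho(e_i)\le\rho(e_{i+2})/4$.

Say that index $i$ *reaches* $w$ if $e_i\not\subseteq[x,w]$ or $\{x,w\}\subseteq[y_i,z_i]$. The last index reaches every point. If $i$ reaches $w$, then (5) gives $\rho(xw)\le42\rho(e_i)$. If it does not, then $y_i\in[x,w]$, and $e_{i+1}\subseteq[y_i,w']$ for some $w'\in\{x,w\}$. In that case $\rho(e_{i+1})\le9\rho(xw)$, and both points of $e_{i+1}$ are within $c_k$-distance $3c_k(xw)+3\eta_k(x)+\eta_k(y_i)$ of $x$.

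Let $i$ be the first index that reaches $z$, and put $\beta=\lambda_k(xz)+\gamma_k$. Then $\rho(e_i)$ is within a constant factor of $\rho(xz)$, and both points of $e_i$ are within $c_k$-distance $O(\beta\rho(e_i))$ of $x$. For $i=0$, this uses $e_0\subseteq[x,z]$. By (9), $c_k(e_j)\lesssim\beta\rho(e_j)$ for all $j\ge i$. Since $\rho$ grows geometrically, both points of $e_j$ remain within $O(\beta\rho(e_j))$ of $x$.

For $z'\succ_xz$, take the first $j\ge i$ that reaches $z'$. Then $\rho(e_j)\le27\rho(xz')$. Either way of reaching $z'$ gives $c_k(xz')\lesssim\beta\rho(e_j)$. Hence $\lambda_k(xz')\lesssim\beta$. For $z'\preceq_xz$, we have $c_k(xz')\le c_k(xz)+\eta_k(x)$. Now apply (6). ∎

We also need a length adapted to each $c_k$. Put $\bar\lambda_k(e)=\max_{x\in e}\omega_k(x,\rho(e))/\rho(e)$. Give a step from $e$ with pivot $y$ the larger multiplier
$$\mu_k=2+\frac{\bar\eta(y)}{c(e)}+\frac{2\eta_k(y)}{c_k(e)} .$$
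Let $\rho_k(e)$ be the maximum of $c_k(e_h)/(\bar\lambda_k(e_h)\prod\mu_k)$ over sequences of steps $e=e_0,\dots,e_h$, with $h\ge0$. Then $c_k/\bar\lambda_k\le\rho_k\le\rho$. Define $\ell_k=c_k/\rho_k$.

**Lemma 9.** *For every pair $e\ni y$ and every $t$, we have $\omega_k(y,t)\lesssim c_k(e)+\eta_k(y)+t\,\ell_k(e)$.*

*Proof.* Write $e=yz$. By (6) and admissibility, it suffices to show that $c_k(yz')\le\eta_k(y)+18\ell_k(e)\rho(yz')$ for $z'\succ_yz$.

Along an optimal sequence for $\rho_k(e)$, the length $\rho_k$ grows by exactly the multipliers. By (4), $\ell_k$ does not increase, and it ends at $\bar\lambda_k(e_h)$.

If all pairs of the sequence lie in $[y,z']$, then (5) gives $\bar\lambda_k(e_h)\ge c_k(yz')/(3\rho(yz'))$, and we are done. Otherwise, let $e_j$ be the first pair not contained in $[y,z']$. Then $\rho_k(e_j)\le\rho(e_j)\le9\rho(yz')$. Both points of $e_j$ are within
$$c_k(e)+\sum_{i<j}\big(c_k(e_i)+\eta_k(y_i)\big)\le2\ell_k(e)\rho_k(e_j)$$
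of $y$, where $y_i$ denotes the pivot. One of these points is ranked after $z'$ by $y$, and admissibility gives the claim. ∎

Next we define truncated lengths and corresponding charges on points. For $s>0$, let
$$\phi_s=\min\{c,s\rho\},\qquad p_s(y)=\bar\eta(y)\max_{e\ni y}\min\Big\{1,\frac s{\lambda(e)},\frac{\bar\eta(y)}{c(e)}\Big\}.$$
For given $k$ and $\theta>0$, which we omit from the notation, let
$$\Phi_\sigma=\min\{c_k,\theta c,\sigma\rho_k\},\qquad q_\sigma(y)=\theta p_{\sigma/\theta}(y)+\eta_k(y)\max_{e\ni y}\min\Big\{1,\frac\sigma{\ell_k(e)},\frac{\eta_k(y)}{c_k(e)}\Big\}.$$
Let $D_s$ be the directed shortest-path distance in which the arc from $y$ to $z$ has length $\phi_s(yz)+p_s(y)$. Define $\tilde D_\sigma$ in the same way from $\Phi_\sigma$ and $q_\sigma$. All these quantities are nondecreasing in their subscripts.

**Lemma 10.** *$\phi_s\lesssim D_s$ and $\Phi_\sigma\lesssim\tilde D_\sigma$.*

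*Proof.* For distinct $x,y,z$, one of the pairs $e\in\{xy,yz\}$ steps to $xz$ with pivot $y$. This step multiplies each of $c_k$, $c$ and $\rho_k$ by at most $\mu_k$. Hence
$$\Phi_\sigma(xz)\le2\Phi_\sigma(e)+2\eta_k(y)\frac{\Phi_\sigma(e)}{c_k(e)}+\bar\eta(y)\frac{\Phi_\sigma(e)}{c(e)} .$$
The two errors are at most $u_1=2\eta_k(y)$ and $u_2=\theta\bar\eta(y)$. If $\Phi_\sigma(e)\le Ku_j$, then error $j$ is at most $4Kq_\sigma(y)$. So Lemma 6 applies. The argument for $\phi_s$ is the same, with only the second error. ∎

### 4.3 Splitting a Lipschitz Function

Let $\mathcal F$ be the set of nonnegative functions that are $1$-Lipschitz for $c$ and vanish at $o$. By symmetry, $\mathbb E\|\xi\|_c\le2\,\mathbb E\max_{f\in\mathcal F}\langle\xi,f\rangle$.

Choose an absolute constant $A$ with $AD_s\ge2\phi_s$. For $f\in\mathcal F$, define $f_0=0$ and
$$f_s(x)=\min_y\big(f(y)+AD_s(x,y)\big).$$
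Then $0\le f_s\le f$, and $f_s$ is nondecreasing in $s$. Moreover, $f_s(y)-f_s(z)\le A(\phi_s(yz)+p_s(y))$.

From now on, $v$ ranges over integer powers of two. Let $t_v(x)$ be the least power of two with $\omega(x,t_v(x))\ge v$, when one exists, and put $s_v(x)=v/t_v(x)$. Then $\omega(x,t_v)<2v$ and $s_{2v}\le s_v$.

If $\rho(xy)<t_v(x)$, then $c(xy)<2v$. Otherwise $c(xy)\le2\phi_{s_v(x)}(xy)$. It follows that $f(x)-f_{s_v(x)}(x)\le2v$.

For $x\ne o$, let $v_0$ be the largest power of two not exceeding $c(xo)$. For $v\le v_0$, write $t=t_v(x)$ and $s=s_v(x)$. Put $s'=s_{2v}(x)$ if $v<v_0$, and $s'=0$ if $v=v_0$. Call $(x,v)$ a *corner* of *type* $(s,s')$ if $s\ne s'$. A point has at most one corner of each type. Telescoping gives
$$f(x)=\sum_{\text{corners }(x,v)}(f_s-f_{s'})(x),\qquad0\le(f_s-f_{s'})(x)\le4v. \tag{10}$$

Every corner satisfies
$$\rho(xo)>t/2,\qquad\bar\eta(x)\le2v. \tag{11}$$
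The first inequality holds because $\omega(x,\rho(xo))\ge v$. By (3), the second follows once we find $z$ with $c(xz)<2v$. For $v=v_0$, take $z=o$. Otherwise $\omega(x,2t)<2v$, so $\omega(x,\cdot)$ is not linear on $[0,2t]$. Some $z$ then has $\rho(xz)<2t$, and this $z$ works. The argument also shows that there are finitely many corners.

**Good indices.** Fix a corner and put $w_k=\omega_k(x,t)$. Choose $t^-$ and $t^+$ with
$$\omega(x,t^-)=v/L^2,\qquad\omega(x,t^+)/t^+=s/L^2 .$$
Let $t^\circ\ge0$ be the largest number with $\omega(x,t^\circ)\ge Pst^\circ$. Then $t^\circ\le2t/P<t/8$. Let $y$ be the first point in $\preceq_x$ with $\rho(xy)>t^\circ$; it exists by (11). Take $\gamma_k$ from Lemma 8 for this pair, and note that $\lambda(xy)<Ps$.

Call $k$ *good* for the corner if
$$\frac t{t^+}\,\omega_k(x,t^+)+\omega_k(x,t^-)+t\gamma_k+\eta_k(x)\le\frac{w_k}{8L}. \tag{12}$$
The left sides sum to at most $3v/L^2$, while $\sum_kw_k\ge v$. For $L\ge48$, the good indices therefore have total $w_k$ at least $v/2$.

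For a good $k$, let $u$ be $w_k$ rounded down to a power of two. Choose $t^*$ with $\omega_k(x,t^*)=u/L$, so that $t^-<t^*<t$. Define
$$\theta=u/v,\qquad\sigma=u/t=\theta s,\qquad\sigma^*=u/t^* .$$
A point $z$ is *near* the corner if $\rho(xz)\le t/8$. It is *close* for $k$ if, in addition, $\rho(xz)\le16Lt^*$ and $c_k(xz)\le u/L$.

**Lemma 11.** *Let $k$ be good for the corner $(x,v)$.*

(a) *If $\rho(xz)>t^\circ$ and $\tau=\min\{t,\rho(xz)\}$, then $c_k(xz)\gtrsim\omega_k(x,\tau)$ and $\Phi_\sigma(xz)\gtrsim\sigma\tau$. These constants do not depend on $L$.*

(b) *If $z$ is not close, then $\Phi_{\sigma^*}(xz)\gtrsim u$.*

*Proof.* (a) Lemma 8 gives $\omega_k(x,\tau)\lesssim c_k(xz)+\eta_k(x)+\tau\gamma_k$. If $\tau<t$, then $\eta_k(x)\le\gamma_k\rho(xy)\le3\tau\gamma_k$. Since $\omega_k(x,\tau)\ge w_k\tau/t$, condition (12) bounds the last two terms by $\omega_k(x,\tau)/(2L)$ in either case. This proves the first claim for large $L$, and gives $c_k(xz)\gtrsim\sigma\tau$.

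By (7), $\bar\lambda_k(xz)\le3\omega_k(x,\tau)/\tau$, so $\rho_k(xz)\gtrsim\tau$. By (8), $c(xz)\gtrsim\omega(x,\tau)\ge s\tau$. Together these prove the second claim.

(b) If $z$ is not near, apply (a). Otherwise, we claim that $c_k(xz)\ge u/(4L)$ and $\rho(xz)\ge t^*$. This is immediate if $c_k(xz)>u/L$.

Suppose instead that $\rho(xz)>16Lt^*$. By (6), some $z'$ has $c_k(xz')\min\{1,t^*/\rho(xz')\}\ge u/(2L)$. If $\rho(xz')\ge4Lt^*$, then $\omega_k(x,4Lt^*)\ge2u>w_k$, although $4Lt^*<t$. Thus $\rho(xz')<\rho(xz)/4$, and (5) forces $z'\prec_xz$. Admissibility and (12) prove the claim.

Now $\bar\lambda_k(xz)\le3u/(Lt^*)$, so $\rho_k(xz)\ge t^*/12$. Also, $c(xz)\gtrsim\omega(x,t^-)=v/L^2$. All three terms of $\Phi_{\sigma^*}(xz)$ are therefore $\gtrsim u$. ∎

A *class* $(k,s,s',\theta)$ consists of the corners of type $(s,s')$ for which $k$ is good with the given value of $\theta$. The next lemma limits how classes overlap.

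**Lemma 12.** *Fix a point $y$.*

(a) *The corners near $y$ with a given $v$ have $O(1)$ types. So do those with a given $s$.*

(b) *Fix $k$. The corners that are good for $k$, close to $y$, and have a given $u$ lie in $O(1)$ classes with index $k$. So do those with a given $\sigma$.*

(c) *For each type, the values $\theta$ of its classes that contain a corner near $y$ sum to $O(1)$.*

*Proof.* (a) If $(x,v)$ is near $y$, then (7) shows that $s_{\hat v}(x)$ and $s_{\hat v}(y)$ agree within a factor $4$ whenever $v\le\hat v\le v_0$. This proves the first claim. For a given $s$, let $v_1$ be the largest value of $v$ that occurs. It contributes $O(1)$ types. Every corner with smaller $v$ has $s'=0$ or $s\ge s'\gtrsim s_{v_1}(y)\gtrsim s$.

(b) Consider two such corners, with subscripts $1$ and $2$.

Suppose they have the same $u$. Then $c_k(x_1x_2)\le2u/L$. For large $L$, Lemma 11(a) forces $\rho(x_1x_2)<t_1$. By (7), $\omega_k(x_2,3t_1)\ge u$, so (12) gives $3t_1>t_2^-$. Hence
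$$v_2/L^2\le\omega(x_2,3t_1)\le18v_1.$$
By symmetry, only $O(1)$ values of $v$ occur. Apply (a), noting that $\theta=u/v$.

Suppose they have the same $\sigma$, with $t_1\le t_2$. Then $\rho(x_1x_2)\le t_2$, so $\omega_k(x_1,3t_2)\ge\sigma t_2$. By (12), $3t_2<t_1^+$. Thus $\omega(x_1,t_2)/t_2$ lies between $s_1/L^2$ and $2s_1$. By (7), it is also within a constant factor of $s_2$. Only $O(1)$ values of $s$ occur. Apply (a), noting that $\theta=\sigma/s$.

(c) Let $t_0$ be the least $t$ among the corners of this type near $y$. By (7), each relevant class has $\theta\le3\omega_k(y,t_0)/(st_0)$. Sum over the powers of two $\theta$ and then over $k$, using $\omega(y,t_0)\le6st_0$. ∎

### 4.4 Proof of Theorem 2

Share each term of (10) among the good indices, in proportion to their values $u$. These values sum to at least $v/4$, so each share is at most $4\theta$.

For a class, let $G$ be the set of points of its corners. Choose $f\in\mathcal F$ to maximize $\sum_{x\in G}\xi_x(f_s-f_{s'})(x)$, using only the coordinates of $\xi$ in $G$. Put $h=\theta(f_s-f_{s'})$.

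The contraction principle [17] says that multiplying independent symmetric variables by numbers in $[0,1]$ cannot increase the expected maximum of a family of linear forms in them. It gives
$$\mathbb E\|\xi\|_c\le8\sum_{\text{classes}}\mathbb E\sum_{x\in G}\xi_xh(x). \tag{13}$$
For each class, we now build two functions $g$ and $\psi$ on $X$ whose difference approximates $h$ on $G$. The constants $A_1,\dots,A_5$ below are chosen large enough, in order. Quantities such as $u(x)$ refer to the corner of the class at $x$.

**The main function.** Let
$$g_1(y)=\max_{x\in G}\big(h(x)-A_1\tilde D_\sigma(x,y)\big)^+ .$$
We claim that, for $x\in G$,
$$0\le g_1(x)-h(x)\lesssim\sigma t^\circ(x)+q_\sigma(x)\lesssim u(x). \tag{14}$$
Take another point $x'\in G$ and put $r=\rho(xx')$. By (10) and the Lipschitz bound on $f_s$,
$$h(x')-h(x)\lesssim\min\{\sigma r,u(x')\}+q_\sigma(x)+q_\sigma(x').$$
There are three cases for the minimum.

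- If $r\le t^\circ(x)$, it is at most $\sigma t^\circ(x)$.
- If $t^\circ(x)<r\le t(x)$, it is $\lesssim\Phi_\sigma(xx')$ by Lemma 11(a) at $x$.
- If $r>t(x)$, then $\omega(x',r)<6sr$ by (7), so $r>t^\circ(x')$. The minimum is $\lesssim\Phi_\sigma(xx')$ by Lemma 11(a) at $x'$.

Since $\Phi_\sigma(xx')+q_\sigma(x')\lesssim\tilde D_\sigma(x',x)$, the middle inequality of (14) follows. The last one follows from (11) and (12).

Now define
$$g=\min\{g_1,g_2\},\qquad g_2(y)=A_2\max_{x\in G}\big(u(x)-A_3\tilde D_{\sigma^*(x)}(x,y)\big)^+ .$$
By (10) and (14), $g=g_1$ on $G$. Suppose $g(y)>0$. By Lemmas 10 and 11(b), the corner attaining $g_2(y)$ is close to $y$. As $\sigma\le\sigma^*$, this corner satisfies, for all $z\ne y$,
$$g(y)-g(z)\lesssim\min\{u,\ \sigma^*\rho_k(yz)+q_{\sigma^*}(y)\}. \tag{15}$$

Let $g^k$ be the sum of $g$ over the classes with index $k$. We sum (15) using Lemma 7 twice. In both applications, closeness and (7) show that the profile at $y$ has the required size at $t$ and $t^*$.

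First take $w=\omega_k(y,\cdot)$. Lemmas 9 and 12(b) give the remaining hypotheses. The terms $\min\{u,\sigma^*\rho_k(yz)\}$ and the $\eta_k$-parts of the charges, each capped at $u$, total $O(c_k(yz)+\eta_k(y))$.

The remaining terms are $\theta\min\{v,p_{v/t^*}(y)\}$, which we sum over all $k$ together. By Lemma 12(c), it suffices to sum the largest such minimum for each type. Take $w=\omega(y,\cdot)$, and use (8) and Lemma 12(a). The total is $O(\bar\eta(y))$.

We conclude that there are $Q_k\ge0$ with
$$g^k(y)-g^k(z)\lesssim c_k(yz)+Q_k(y),\qquad\sum_kQ_k(y)\lesssim\bar\eta(y). \tag{16}$$

**The correction.** On $G$, the values of $g-h$ at two points $x,x'$ differ by $O(\theta\phi_s(xx')+q_\sigma(x)+q_\sigma(x'))$, because $\Phi_\sigma\le\theta\phi_s$. Define
$$\psi(y)=\max_{x\in G}\big(g(x)-h(x)-A_4q_\sigma(x)-A_5\theta D_s(x,y)\big)^+ .$$
By Lemma 10,
$$|h-g+\psi|\lesssim q_\sigma\quad\text{on }G. \tag{17}$$

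Suppose $\psi(y)>0$, with the maximum attained at $x$. By (14), $\psi(y)\lesssim\theta st^\circ$ and $\phi_s(xy)\lesssim st^\circ/A_5$. If $\rho(xy)\ge t^\circ$, then (8) would give $\phi_s(xy)\gtrsim st^\circ$. So for large $A_5$ we have $\rho(xy)<t^\circ$. The corner is therefore near $y$, and (7) gives $\omega(y,t^\circ)\ge Pst^\circ/3$.

For $e=yz$, it follows from (8) that $s\min\{t^\circ,\rho(e)\}\lesssim c(e)/P$. Hence
$$\psi(y)-\psi(z)\lesssim\theta\min\{c(e)/P,\ v,\ s\rho(e)\}+\theta\min\{v,p_s(y)\}.$$
Let $\Psi$ be the sum of $\psi$ over all classes. By Lemma 12(c), it again suffices to count one corner per type. By (8), each corner has $v\lesssim c(e)$ or $s\rho(e)\lesssim c(e)$. Lemma 12(a) then bounds the first terms by two geometric series whose terms are capped at $c(e)/P$. Lemma 7, with $t^*=t$, bounds the second terms. We obtain
$$\Psi(y)-\Psi(z)\lesssim\frac{\log P}P\,c(yz)+\bar\eta(y). \tag{18}$$

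**Adding up.** For each class, $g$ and $\psi$ vanish at $o$ by (11), and they depend only on the coordinates of $\xi$ in $G$. Points outside $G$ therefore contribute zero to $\mathbb E\langle\xi,g-\psi\rangle$.

The errors in (17) at a point $x$ sum to $O(\bar\eta(x))$ over all classes. Indeed, $x$ is close to its own corners and $q_\sigma(x)\lesssim\min\{u,q_{\sigma^*}(x)\}$, so the estimate used for (16) applies. With $\mathcal E=\sum_x\bar\eta(x)\mathbb E|\xi_x|$, inequality (13) becomes
$$\mathbb E\|\xi\|_c\le8\sum_k\mathbb E\langle\xi,g^k\rangle-8\,\mathbb E\langle\xi,\Psi\rangle+O(\mathcal E).$$

If a function $H$ satisfies $H(y)-H(z)\le c'(y,z)+q(y)$ for a metric $c'$ and $q\ge0$, then it is within $q$ of the $c'$-Lipschitz function $\min_z(H(z)+c'(\cdot,z))$. Applying this to (16) and (18) gives
$$\mathbb E\|\xi\|_c\lesssim\sum_k\mathbb E\|\xi\|_{c_k}+\frac{\log P}P\,\mathbb E\|\xi\|_c+\mathcal E .$$
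The implicit constant does not depend on $P$. Choose $P$ large enough to absorb the middle term into the left side. Then $\varepsilon$ is an absolute constant, and the theorem follows. ∎

## 5 Extensions and Open Problems

Representing a facility by co-located items, with ties among them broken uniformly at random, gives the following consequence of Theorem 1.

**Observation 13.** *Suppose that agents of quota one are independent, that the facility capacities sum to the number of agents, and that each agent ranks each facility first with probability proportional to its capacity. Then a one-pass, prior-independent ordinal mechanism has constant metric distortion.*

Our constant is very large, and the routing rule comes from a minimax argument over exponentially many demands. It is open whether a simple polynomial-time mechanism achieves a small constant. The mechanisms of [6] are Bayesian incentive compatible, and we do not know whether that property is compatible with constant metric distortion. Finally, some distributional assumption is necessary, since point masses reproduce the lower bound of [2]. It would be interesting to determine how much bias in the favorites can be tolerated.
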